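\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DB}{\boldsymbol{\Delta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\inv}{^{-1}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact LMI hierarchies for quadratic performance of constrained switched systems when the current label is unknown}
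\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packet losses and deadline misses lead to switched linear systems whose switching is constrained by a labeled graph, and whose controller must act before the current label is known. Lang, Seidel, and Allg\"ower gave sufficient linear matrix inequalities (LMIs) for robust quadratic performance of such systems. We extend their conditions to a necessary and sufficient hierarchy of LMIs. The supply rate is assumed to be convex in the output, and the uncertainty enters through a well-posed linear fractional representation and varies arbitrarily in a compact set. Some level of the hierarchy is feasible if and only if some causal, possibly nonlinear, controller achieves exponential internal stability and robust quadratic performance. A static piecewise linear state feedback then suffices. For nominal systems, a second hierarchy is exact for strictly causal, noise-tolerant output feedback which learns each label with a delay of one step. Nonlinearity is essential: for a family of systems with two states and four labels, our conditions certify the $\ell^2$-gain $3$, whereas the best gain of linear controllers with unlimited memory is unbounded over the family. We apply the state-feedback result to weakly hard real-time control systems.
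\end{abstract}

\section{INTRODUCTION}
A controller which sends its inputs over an unreliable network does not know when its next packet will arrive. Suppose that the losses obey a weakly hard real-time (WHRT) constraint, such as at least two successes in any three consecutive attempts. Then the loop can be modeled as a constrained switched linear system (CSLS), whose switching sequences are the paths of a labeled graph~\cite{Linsenmayer}. The label is the waiting time until the next success, so it is revealed only after the input has been chosen. We ask which performance can be achieved with this information.

Lang, Seidel, and Allg\"ower~\cite{LSA} developed a dissipativity framework for this setting. Their Theorems~2, 4, and~5 give linear matrix inequalities (LMIs) for quadratic performance, robust quadratic performance, and state-feedback synthesis. These use one quadratic storage function and one linear gain per node and are only sufficient. The design of dynamic output feedback without the current label is posed there as an open question.

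Exact conditions are known for neighboring problems. If the storage function depends on a sufficiently long window of labels, LMIs characterize the $\ell^2$-gain of a nominal system, and also the gain achievable by path-dependent linear controllers which know the current label~\cite{LeeDullerud,Essick,PhilippeGain}. Linear controllers which depend on all labels seen so far are optimized over finite horizons in~\cite{Padmanabhan}. For an unknown current label, the authors of~\cite{DellaRossa} obtain piecewise linear stabilizing controllers from LMIs on auxiliary graphs. In~\cite{AlvesLima}, such LMIs are shown to be necessary for stabilizability under arbitrary switching, and they also yield stabilizing linear controllers with memory. The approach is extended in~\cite{Ninite} to upper bounds on worst-case costs. These last three works have no performance input.

It is also known that nonlinear feedback can outperform linear feedback for uncertain time-varying systems~\cite{Blanchini}, and nonlinear designs with gain bounds can be obtained from bilinear matrix inequalities~\cite{Hu}. We are not aware of an LMI characterization of the quadratic performance which nonlinear controllers can achieve without the current label. As we show, it cannot be obtained by adding memory of the labels to the conditions of~\cite{LSA}.

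\medskip\noindent\textbf{Contribution. }We keep the assumption of~\cite{LSA} that the supply rate is convex in the output, and prove three results.
\begin{enumerate}
\item Theorem~\ref{thm:sf} extends the synthesis conditions of~\cite{LSA} to a hierarchy of LMIs. It is feasible at some level if and only if some causal controller achieves robust quadratic performance with exponential internal stability. The uncertainty enters rationally and varies arbitrarily in a compact set. Robust analysis is a special case.
\item Theorem~\ref{thm:of} gives an exact hierarchy for strictly causal, noise-tolerant output feedback of nominal systems. This answers the question from~\cite{LSA} for controllers which know the past labels but not the current one.
\item Theorem~\ref{thm:gap} shows that linear controllers with unlimited memory can miss the optimal $\ell^2$-gain by an arbitrarily large factor, already for two states, four labels, and no uncertainty. The same follows for all refinements of~\cite{LSA} by memory of the labels.
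\end{enumerate}
The main idea is to refine the graph so that it also records a cone containing the pair $(Xx,w)$, where $x\tp Xx$ is the current storage function and $w$ is the performance input. The S-procedure on cells is a standard tool~\cite{Johansson}. Because the cones are fixed in these particular coordinates, it is compatible with the substitution which makes synthesis convex. The number of LMIs grows rapidly with the level, and we make no claim of efficiency.

\medskip\noindent\textbf{Outline. }Section~\ref{sec:sys} defines the systems and the objective. Section~\ref{sec:ana} extracts storage functions from an arbitrary closed loop and provides the tools which turn them into LMIs. Section~\ref{sec:syn} contains the synthesis theorems, Section~\ref{sec:whrt} treats WHRT control systems, and Section~\ref{sec:ex} compares linear and nonlinear controllers.

\medskip\noindent\textbf{Notation. }We use Euclidean and spectral norms, and identify quadratic forms with symmetric matrices. We write $X[v]=v\tp Xv$ and $X[v_1,v_2]=X[\col(v_1,v_2)]$. For a signal $v$, we set $\norm{v}_T^2=\sum_{t=0}^T\norm{v(t)}^2$ and $\norm{v}_{-1}=0$. The symbol $\bullet$ stands for a term determined by symmetry. A $\delta$-net of a set is a finite subset which is within distance $\delta$ of each point of the set. We often use that a quadratic form $\varphi$ of norm at most $M$ satisfies
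\begin{equation}\label{eq:pert}
|\varphi(v_1+v_2)-\varphi(v_1)|\le\mu\norm{v_1}^2+(M+M^2/\mu)\norm{v_2}^2\qquad\text{for all }\mu>0.
\end{equation}

\section{SYSTEM FORMULATION}\label{sec:sys}
We adopt the system class of~\cite{LSA}. A constraining graph $\mathcal G$ has finitely many nodes and finitely many edges $e=(i,j,l)$, where $i$ is the tail, $j$ is the head, and $l$ is the label. Every node has an incoming and an outgoing edge.

\begin{definition}[Uncertain CSLS]\label{def:sys}
An uncertain CSLS is given by
\begin{equation}\label{eq:sys}
\mat{x(t+1)\\z(t)}=\left(\mat{A_l&B_l^u&B_l\\C_l&D^u_l&D_l}+\mat{B_l^\Delta\\D_l^\Delta}\Delta(I-H_l^\Delta\Delta)\inv\mat{H_l^x&H_l^u&H_l^w}\right)\mat{x(t)\\u(t)\\w(t)}.
\end{equation}
Here $e(0),e(1),\dots$ is any path in $\mathcal G$, $l=l(t)$ is the label of $e(t)$, and $\Delta=\Delta(t)$ is any element of $\DB_l$. Each $\DB_l$ is a nonempty compact set of real matrices on which $I-H_l^\Delta\Delta$ is invertible. The CSLS is nominal if $\DB_l=\{0\}$ for all $l$.
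\end{definition}

The state $x\in\R^n$ and the control input $u$ have fixed dimensions, whereas those of $w$, $z$, and $\Delta$ may depend on the label. The node at time $t$ is the tail of $e(t)$. Throughout, performance is specified by supply rates
\[
s_l(w,z)=\mat{w\\z}\tp\mat{Q_l&S_l\\S_l\tp&R_l}\mat{w\\z},\qquad R_l=U_l\tp U_l\succeq0 .
\]

A \emph{causal controller} is any rule which determines $u(t)$ from the initial node, $x(0)$, and $e(k),\Delta(k),w(k)$ for $k<t$. No linearity or continuity is required. This includes every state feedback with memory of the past states and edges.

\begin{definition}[Robust quadratic performance]\label{def:perf}
A causal controller achieves robust quadratic performance if there are $c,\eps>0$ and $\rho\in(0,1)$ such that, for all paths and all uncertainty sequences:
\begin{enumerate}[(P1)]
\item if $w=0$, then $\norm{(x(t),u(t))}\le c\rho^t\norm{x(0)}$ for all $t$;
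\item if $x(0)=0$ and $w$ is square summable, then
\[
\sum_{t=0}^\infty\norm{(x(t),u(t))}^2\le c\sum_{t=0}^\infty\norm{w(t)}^2,\qquad\sum_{t=0}^\infty s_{l(t)}(w(t),z(t))\le-\eps\sum_{t=0}^\infty\norm{w(t)}^2.
\]
\end{enumerate}
\end{definition}

For a nominal CSLS with node-dependent linear gains, this is the notion used in~\cite{LSA}. In that case, asymptotic stability already implies (P1) and the first inequality in (P2). For nonlinear controllers, these two properties express internal stability and have to be required.

\section{ANALYSIS}\label{sec:ana}
We first show that the performance of an arbitrary controller can be certified by a bounded, possibly infinite, family of quadratic storage functions and linear gains (Lemmas~\ref{lem:super} and~\ref{lem:storage}). We then prepare the reduction to finitely many LMIs (Lemmas~\ref{lem:schur}--\ref{lem:avg}).

\subsection{From performance to dissipativity}
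To cover output feedback as well, we work with a \emph{generalized CSLS}. Its graph may be infinite. Some nodes are declared initial, trajectories start at these nodes, and every node can be reached from one of them. Each edge $\alpha$ carries a linear map $f_\alpha(x,u,w)$ and a quadratic form $s_\alpha(x,u,w)$, whose norms have a common bound $M$. The dynamics include a noise $d$:
\[
x(t+1)=f_{\alpha(t)}(x(t),u(t),w(t))+d(t).
\]
An uncertain CSLS is of this type, with edges $\alpha=(e,\Delta)$ and all nodes initial. A controller may now use the initial node, $x(0)$, and the past values of $\alpha$, $w$, and $d$. We call it \emph{noise tolerant} if there are $c,\eps>0$ such that
\begin{equation}\label{eq:nt}
\sum_{t=0}^{T-1}s_{\alpha(t)}(x(t),u(t),w(t))+\eps\left(\norm{(x,u)}_T^2+\norm{w}_{T-1}^2\right)\le c\left(\norm{x(0)}^2+\norm{d}_{T-1}^2\right)
\end{equation}
for all closed-loop trajectories and all $T\ge0$.

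\begin{lemma}\label{lem:super}
A controller is noise tolerant if there are $c_0,\eps_0>0$ and $\rho\in(0,1)$ such that every closed-loop trajectory splits as $(x,u)=(x^\circ,u^\circ)+(\tilde x,\tilde u)$ with
\begin{gather}
\sum_{t=0}^{T-1}s_{\alpha(t)}(x^\circ(t),u^\circ(t),w(t))+\eps_0\left(\norm{(x^\circ,u^\circ)}_T^2+\norm{w}_{T-1}^2\right)\le0,\label{eq:split1}\\
\norm{(\tilde x(T),\tilde u(T))}\le c_0\sum_{k=0}^T\rho^{T-k}\norm{d(k-1)}\label{eq:split2}
\end{gather}
for all $T\geq0$, where $d(-1)=x(0)$.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:pert} with $\mu=\eps_0/2$ to each $s_{\alpha(t)}$, and use $\norm{(x,u)}_T^2\le2\norm{(x^\circ,u^\circ)}_T^2+2\norm{(\tilde x,\tilde u)}_T^2$. By~\eqref{eq:split1}, the left side of~\eqref{eq:nt} with $\eps=\eps_0/4$ is at most a constant times $\norm{(\tilde x,\tilde u)}_T^2$. By~\eqref{eq:split2} and Young's convolution inequality, the latter is at most $c_0^2(1-\rho)^{-2}(\norm{x(0)}^2+\norm{d}_{T-1}^2)$.
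\end{proof}

The next lemma uses a homogeneous version of the required supply of Willems~\cite{Willems}.

\begin{lemma}\label{lem:storage}
Suppose that a controller satisfies~\eqref{eq:nt}, and let $\beta=c+cM^2+M+2M^2/\eps$. Then each node $i$ has a nonempty set $\mathcal A_i$ of pairs $(X,K)$ with $\eps I\preceq X\preceq\beta I$ and $\norm K^2\le c/\eps$ such that the following holds. For every $(X,K)\in\mathcal A_i$, every edge $\alpha$ from $i$ to $j$, and every $(x,w)$, there is $(X',K')\in\mathcal A_j$ with
\begin{equation}\label{eq:succ}
X'[f_\alpha(x,Kx,w)]+s_\alpha(x,Kx,w)\le X[x]-\tfrac\eps2\norm{(x,w)}^2.
\end{equation}
\end{lemma}
\begin{proof}
To a closed-loop trajectory of length $T\geq0$, assign the number
\[
r_T=c\left(\norm{x(0)}^2+\norm d_{T-1}^2\right)-\sum_{t=0}^{T-1}s_{\alpha(t)}(x(t),u(t),w(t))-\eps\norm{(x,u,w)}_{T-1}^2 .
\]
Let $\mathcal S_i$ consist of all triples $(\lambda x(T),\lambda u(T),\lambda^2r_T)$, where $\lambda\neq0$ and the trajectory ends at node $i$. These sets have three properties.
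\begin{enumerate}[(a)]
\item If $(x,u,r)\in\mathcal S_i$, then $r\ge\eps\norm{(x,u)}^2$. This is~\eqref{eq:nt}.
\item If $(x,u,r)\in\mathcal S_i$ and $\alpha$ leads from $i$ to $j$, then for all $w,d$ there is $u'$ with
\[
\big(f_\alpha(x,u,w)+d,\ u',\ r-s_\alpha(x,u,w)-\eps\norm{(x,u,w)}^2+c\norm d^2\big)\in\mathcal S_j.
\]
To see this, extend the underlying trajectory by $\alpha$, $w/\lambda$, and $d/\lambda$.
\item For all $i$ and $x$, there is $u$ with $(x,u,c\norm x^2)\in\mathcal S_i$. At an initial node, take $T=0$. If the claim holds at $i$, then $(0,0,0)\in\mathcal S_i$ by (a). Hence (b) with $w=0$ proves it at every successor of $i$.
\end{enumerate}
Let $\mathcal A_i$ consist of the pairs
\[
X=r\bar x\bar x\tp+\beta(I-\bar x\bar x\tp),\qquad K=\bar u\bar x\tp,
\]
where $(\bar x,\bar u,r)\in\mathcal S_i$, $\norm{\bar x}=1$, and $r\le c$. This set is nonempty by (c). By (a), we have $\eps\le r\le c$ and $\norm{\bar u}^2\le c/\eps$, which gives the stated bounds.

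Fix such a pair, $\alpha$, and $(x,w)$. Write $x=\lambda\bar x+p$ with $p\perp\bar x$, and put $u=Kx=\lambda\bar u$ and $x^+=f_\alpha(x,u,w)$. The triple $(\lambda\bar x,u,\lambda^2r)$ lies in $\mathcal S_i$, also if $\lambda=0$. Property (b) with $d=f_\alpha(p,0,0)$ gives $(x^+,u',r')\in\mathcal S_j$ with
\begin{align*}
r'&\le\lambda^2r-s_\alpha(\lambda\bar x,u,w)-\eps\norm{(\lambda\bar x,u,w)}^2+cM^2\norm p^2\\
&\le\lambda^2r-s_\alpha(x,u,w)-\tfrac\eps2\norm{(\lambda\bar x,u,w)}^2+(\beta-c)\norm p^2\\
&\le X[x]-s_\alpha(x,u,w)-\tfrac\eps2\norm{(x,w)}^2 .
\end{align*}
The second line uses~\eqref{eq:pert} with $\mu=\eps/2$, and the third uses $c\ge\eps$.

It remains to find $(X',K')\in\mathcal A_j$ with $X'[x^+]\le r'$. If $x^+=0$, any pair will do, because $r'\ge0$. Otherwise, in view of (c), $\mathcal S_j$ contains a triple with first entry $x^+$ and last entry $\min\{r',c\norm{x^+}^2\}$. Rescaling it so that its first entry has norm one gives the required pair.
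\end{proof}

The successor $X'$ in~\eqref{eq:succ} depends on the direction of $(x,w)$ as well as on the edge. Conditions whose graphs record only labels lack this freedom.

\subsection{From dissipativity to finitely many LMIs}
Our conditions are built from the matrix which appears in~\cite[Theorem~2(ii)]{LSA}:
\[
\LL_l(\bX,\bX',\bA,\bB,\bC,\bD)=\mat{\bX'&\bA&\bB&0\\\bullet&\bX&-\bC\tp S_l\tp&\bC\tp U_l\tp\\\bullet&\bullet&-Q_l-S_l\bD-\bD\tp S_l\tp&\bD\tp U_l\tp\\\bullet&\bullet&\bullet&I}.
\]
In the expression $\diag(0,\Gamma,0)$, the matrix $\Gamma$ occupies the two middle block rows and columns.

\begin{lemma}\label{lem:schur}
Let $\bX'\succ0$. Then $\LL_l-\diag(0,\Gamma,0)\succ0$ if and only if the form
\begin{equation}\label{eq:schur}
\bX[\zeta]-(\bX')\inv[\bA\zeta+\bB w]-s_l(w,\bC\zeta+\bD w)-\Gamma[\zeta,w]
\end{equation}
is positive definite in $(\zeta,w)$. If all matrices involved, including $(\bX')\inv$, range over bounded sets, then uniform positive definiteness of the one is equivalent to that of the other.
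\end{lemma}
\begin{proof}
The form~\eqref{eq:schur} is the Schur complement with respect to the first and last blocks. Under the boundedness assumption, the associated congruence and its inverse are bounded.
\end{proof}

We also need a uniform version of Finsler's lemma.

\begin{lemma}\label{lem:finsler}
For all $\mu,M>0$ there are $\tau,\delta_0>0$ with the following property. If $\varphi$ and $\psi$ are quadratic forms in $(v_1,v_2)$ of norm at most $M$, and $\varphi(v_1,0)\ge\mu\norm{v_1}^2$ for all $v_1$, then
\[
\varphi(v_1,v_2)-\tau\left(\delta^2\psi(v_1,v_2)-\norm{v_2}^2\right)\ge\tfrac\mu4\norm{(v_1,v_2)}^2\qquad\text{for }0\le\delta\le\delta_0.
\]
\end{lemma}
\begin{proof}
Let $\tau=M+2M^2/\mu+\mu/2$. By~\eqref{eq:pert}, $\varphi(v_1,v_2)+\tau\norm{v_2}^2\ge\frac\mu2\norm{(v_1,v_2)}^2$. Now take $\delta_0^2=\mu/(4\tau M)$.
\end{proof}

Next we refine the graph. Attach to each edge of $\mathcal G$ a nonempty finite set of \emph{letters}. A \emph{word} is a finite sequence of letters whose edges form a path, and each node has its own empty word. For $N\geq1$, let $\W_N$ be the set of words of length $N$, and let $\W_N(i)\neq\emptyset$ be the set of those ending at node $i$. A \emph{transition} $(a,\kappa,b)$ consists of $a\in\W_N$, a letter $\kappa$ such that $a\kappa$ is a word, and the word $b\in\W_N$ obtained by deleting the first letter of $a\kappa$.

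The following lemma replaces unlimited memory by finite memory. Summing over suffixes is in the spirit of the converse theorems for path-dependent Lyapunov functions~\cite{LeeDullerud,PhilippeStab}.

\begin{lemma}\label{lem:avg}
For each letter $\kappa$, let $\mathcal F_\kappa(\theta,\theta',\omega)$ be an affine map into the symmetric matrices, with Lipschitz constant at most $M$ in $\theta'$. Suppose that there are $\theta_a$ with $\norm{\theta_a}\le M$, and $\omega_{a\kappa}$, such that
\[
\mathcal F_\kappa(\theta_a,\theta_{a\kappa},\omega_{a\kappa})\succeq\mu I\succ0
\]
for all words $a\kappa$ of all lengths. If $N>2M^2/\mu$, then there are $\bar\theta_a$ and $\bar\omega_{a\kappa}$ such that $\mathcal F_\kappa(\bar\theta_a,\bar\theta_b,\bar\omega_{a\kappa})\succ0$ for all transitions $(a,\kappa,b)$. Each $\bar\theta_a$ is a convex combination of the $\theta_{a'}$, and each $\bar\omega_{a\kappa}$ is a convex combination of the $\omega_{a'\kappa}$ with the same letter $\kappa$.
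\end{lemma}
\begin{proof}
Let $a^{(k)}$ be the suffix of $a$ of length $k$, and put
\[
\bar\theta_a=\frac1N\sum_{k=0}^{N-1}\theta_{a^{(k)}},\qquad\bar\omega_{a\kappa}=\frac1N\sum_{k=0}^{N-1}\omega_{a^{(k)}\kappa}.
\]
Since $a^{(k)}\kappa=b^{(k+1)}$ for $k<N$, averaging the assumed inequalities gives
\[
\mathcal F_\kappa\left(\bar\theta_a,\ \bar\theta_b+\tfrac1N(\theta_b-\theta_{b^{(0)}}),\ \bar\omega_{a\kappa}\right)\succeq\mu I.
\]
Removing $\frac1N(\theta_b-\theta_{b^{(0)}})$ changes the left side by at most $2M^2/N<\mu$ in norm.
\end{proof}

\section{SYNTHESIS}\label{sec:syn}
At level $N\ge1$ of either hierarchy, we use words of length $N$ and the resolution $\delta=1/N$. For a unit vector $g$, let $\Gamma_g=gg\tp-(1-\delta^2)I$, so that
\begin{equation}\label{eq:cone}
\Gamma_g[v]=\delta^2\norm v^2-\norm{v-gg\tp v}^2.
\end{equation}
If $g$ runs through a $\delta$-net of the unit sphere, then the cones $\{v:\Gamma_g[v]\ge0\}$ cover the space. In the proofs of necessity, the terms ``bounded'' and ``uniformly positive definite'' refer to constants which do not depend on $N$, the nets, or the word or path under consideration.

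\subsection{State feedback for uncertain CSLSs}
For each label $l$, fix a $\delta$-net of $\DB_l$ and a $\delta$-net of the unit sphere in the space of pairs $(\xi,w)$, where $\xi\in\R^n$. The letters of an edge $e$ with label $l$ are the triples $\kappa=(e,\Delta_\kappa,g)$ with $\Delta_\kappa$ and $g$ in these nets. Define the multiplier $\Pi_\kappa$ by
\[
\Pi_\kappa[p,q]=\delta^2\norm q^2-\norm{p-\Delta_\kappa\tp q}^2 .
\]
It satisfies $\Pi_\kappa[\Delta\tp q,q]\ge0$ whenever $\norm{\Delta-\Delta_\kappa}\le\delta$. As usual in robust state-feedback design, we apply it to the transposed uncertainty~\cite{Scherer}.

The unknowns are matrices $Y_a\succ0$ and $Z_a$ for $a\in\W_N$, and scalars $\tau_{a\kappa},\lambda_{a\kappa}\ge0$. For every transition $(a,\kappa,b)$, we require
\begin{equation}\label{eq:sf}
\mat{\Phi&\bullet\\\mathcal H&0}-\lambda_{a\kappa}(\bullet)\tp\Pi_\kappa\mat{0&I\\E_l\tp&(H_l^\Delta)\tp}\succ0,
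\end{equation}
where
\begin{align*}
\Phi&=\LL_l(Y_a,\,Y_b,\,A_lY_a+B_l^uZ_a,\,B_l,\,C_lY_a+D_l^uZ_a,\,D_l)-\tau_{a\kappa}\diag(0,\Gamma_g,0),\\
\mathcal H&=\row(0,\,H_l^xY_a+H_l^uZ_a,\,H_l^w,\,0),\qquad E_l=\col(B_l^\Delta,\,0,\,-S_lD_l^\Delta,\,U_lD_l^\Delta).
\end{align*}
These are finitely many LMIs.

\begin{theorem}\label{thm:sf}
For an uncertain CSLS as in Definition~\ref{def:sys} and supply rates with $R_l\succeq0$, the following statements are equivalent:
\begin{enumerate}[(i)]
\item Some causal controller achieves robust quadratic performance in the sense of Definition~\ref{def:perf}.
\item The LMIs~\eqref{eq:sf} are feasible for some $N$ and some choice of the nets.
\item The LMIs~\eqref{eq:sf} are feasible for all sufficiently large $N$ and all choices of the nets.
\end{enumerate}
Given a solution, robust quadratic performance is achieved by the static controller which, at node $i$, applies
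\begin{equation}\label{eq:ctrl}
u=Z_aY_a\inv x,\qquad a\in\operatorname*{arg\,min}_{a'\in\W_N(i)}Y_{a'}\inv[x].
\end{equation}
\end{theorem}
\begin{proof}
Let $\Phi(\Delta)$ be the matrix $\Phi$ formed with the system matrices of~\eqref{eq:sys} at $\Delta\in\DB_l$. Then $\Phi(\Delta)-\Phi$ is the sum of $E_l\Delta(I-H_l^\Delta\Delta)\inv\mathcal H$ and its transpose. The quadratic form of~\eqref{eq:sf} at $(\chi,p)$ is
\[
\Phi[\chi]+2p\tp\mathcal H\chi-\lambda_{a\kappa}\Pi_\kappa[p,q],\qquad q=E_l\tp\chi+(H_l^\Delta)\tp p.
\]
For given $\chi$, the equation $p=\Delta\tp q$ has a unique solution $p$, and for this solution
\begin{equation}\label{eq:lfr}
\Phi[\chi]+2p\tp\mathcal H\chi=\Phi(\Delta)[\chi].
\end{equation}

(ii)$\Rightarrow$(i): By~\eqref{eq:sf} and~\eqref{eq:lfr}, we have $\Phi(\Delta)\succ0$ on the compact set $\{\Delta\in\DB_l:\norm{\Delta-\Delta_\kappa}\le\delta\}$. There are finitely many transitions, so these inequalities are uniform.

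Let $V_i(x)=\min_{a\in\W_N(i)}Y_a\inv[x]$. Consider one step of the closed loop with edge $e=(i,j,l)$, uncertainty $\Delta$, and input $w$. Let $a$ be the word selected in~\eqref{eq:ctrl}, and put $\xi=Y_a\inv x$. There is a letter $\kappa=(e,\Delta_\kappa,g)$ with $\norm{\Delta-\Delta_\kappa}\le\delta$ and $\Gamma_g[\xi,w]\ge0$. Apply Lemma~\ref{lem:schur} to $\Phi(\Delta)$ for the transition $(a,\kappa,b)$, with $\zeta=\xi$. Since $V_j(x^+)\le Y_b\inv[x^+]$, we obtain
\begin{equation}\label{eq:diss}
V_j(x^+)+s_l(w,z)\le V_i(x)-\mu\norm{(x,w)}^2
\end{equation}
with a fixed $\mu>0$.

The functions $V_i$ lie between positive multiples of $\norm x^2$, the input $u$ is linearly bounded in $x$, and $s_l(0,z)\ge0$. Hence~\eqref{eq:diss} implies (P1). Moreover, $R_l\succeq0$ gives $s_l(w,z)\ge Q_l[w]+2w\tp S_lz\ge-\frac\mu2\norm x^2-c'\norm w^2$ for some $c'$. Summing~\eqref{eq:diss} from $x(0)=0$, first with this bound and then without it, gives the two inequalities in (P2).

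(i)$\Rightarrow$(iii): We first construct a noise-tolerant controller by superposition. Let $(x^\circ,u^\circ)$ be the closed-loop response of the given controller to $w$ from the zero state, without noise. For $k\ge0$, let $(x^k,u^k)$ be its noise-free response when it is started at time $k$ from the state $d(k-1)$ with $w=0$, where $d(-1)=x(0)$. All these copies use the actual edges and uncertainties. The input
\[
u(t)=u^\circ(t)+\sum_{k=0}^tu^k(t)
\]
is causal, and by linearity of the plant it produces $x(t)=x^\circ(t)+\sum_{k=0}^tx^k(t)$. Property (P1) gives~\eqref{eq:split2}. Next, apply (P2) to the input which equals $w$ before time $T$ and vanishes from time $T$ on. Since $s_l(0,z)\ge0$, this gives~\eqref{eq:split1} with $\eps_0=\eps/(1+c)$. Lemmas~\ref{lem:super} and~\ref{lem:storage} thus provide sets $\mathcal A_i$.

Fix $N$ and the nets. We assign a pair $(X_a,K_a)\in\mathcal A_i$ to each word $a$ ending at $i$, by induction on its length, and put $Y_a=X_a\inv$ and $Z_a=K_aY_a$. For empty words, the choice is arbitrary. For $\kappa=(e,\Delta_\kappa,g)$ with $g=(\xi_g,w_g)$, let $(X_{a\kappa},K_{a\kappa})$ be a successor of $(X_a,K_a)$ which satisfies~\eqref{eq:succ} for $\alpha=(e,\Delta_\kappa)$ and $(x,w)=(Y_a\xi_g,w_g)$. The matrices $Y_a$, $Y_a\inv$, and $Z_a$ are bounded. We now verify~\eqref{eq:sf} with $a\kappa$ in place of $b$.

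The form
\[
\varphi(\xi,w)=Y_a[\xi]-X_{a\kappa}[f_\alpha(Y_a\xi,Z_a\xi,w)]-s_\alpha(Y_a\xi,Z_a\xi,w)
\]
is bounded, and $\varphi(g)$ has a uniform positive lower bound by~\eqref{eq:succ}. Apply Lemma~\ref{lem:finsler}, with $v_1$ and $v_2$ the components of $(\xi,w)$ along and orthogonal to $g$, and with $\psi=\norm{(\xi,w)}^2$. By~\eqref{eq:cone}, there is a constant $\tau$ such that $\varphi-\tau\Gamma_g$ is uniformly positive definite for all small $\delta$. Take $\tau_{a\kappa}=\tau$. By Lemma~\ref{lem:schur}, $\Phi(\Delta_\kappa)$ is then uniformly positive definite.

Next, change variables from $(\chi,p)$ to $v_1=\chi$ and $v_2=p-\Delta_\kappa\tp q$. This change and its inverse are bounded, because $(I-H_l^\Delta\Delta)\inv$ is bounded on $\DB_l$. By~\eqref{eq:lfr}, the bounded form $\Phi[\chi]+2p\tp\mathcal H\chi$ equals $\Phi(\Delta_\kappa)[\chi]$ on the subspace $v_2=0$. A second application of Lemma~\ref{lem:finsler}, with $\psi=\norm q^2$, gives a constant $\lambda_{a\kappa}=\lambda$ for which the left side of~\eqref{eq:sf} is uniformly positive definite for all small $\delta$.

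None of the bounds depends on $N$ or the nets. Hence Lemma~\ref{lem:avg}, with $\theta_a=(Y_a,Z_a)$ and $\omega_{a\kappa}=(\tau,\lambda)$, yields a solution for all large $N$. The constraints $Y_a\succ0$ and $\tau_{a\kappa},\lambda_{a\kappa}\ge0$ are preserved by convex combinations. Finally, (iii)$\Rightarrow$(ii) is trivial.
\end{proof}

Without the uncertainty channel,~\eqref{eq:sf} reads $\Phi\succ0$. If we set $\tau_{a\kappa}=0$ and let $Y_a$ and $Z_a$ depend only on the final node of $a$, this is~\cite[Theorem~5(i)]{LSA}. Every solution of those conditions therefore solves every level. Selecting a gain by minimizing over quadratic forms, as in~\eqref{eq:ctrl}, is taken from~\cite{DellaRossa}.

Theorem~\ref{thm:sf} has three immediate consequences. First, deleting $u$ and $Z_a$ gives an exact test for robust quadratic performance under time-varying uncertainty. Second, once the state and the node are measured, knowledge of past disturbances and uncertainties does not enlarge the set of achievable specifications. Third, for $s_l=\norm z^2-\gamma^2\norm w^2$, the number $\gamma^2$ enters~\eqref{eq:sf} affinely. The infimal $\gamma$ at level $N$ is thus given by a semidefinite program, and it converges to the infimum over all causal controllers as $N\to\infty$.

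\subsection{Output feedback for nominal CSLSs}
We now consider a nominal CSLS with a measurement $y$ and noises $d$ and $v$:
\begin{equation}\label{eq:ofsys}
x^+=A_lx+B_l^uu+B_lw+d,\qquad z=C_lx+D_l^uu+D_lw,\qquad y=C_l^yx+D_l^yw+v .
\end{equation}

\begin{definition}[Noise-tolerant output feedback]\label{def:of}
An output-feedback controller is any rule which determines $u(t)$ from the initial node and $e(k),y(k)$ for $k<t$. It achieves noise-tolerant quadratic performance if there are $c,\eps>0$ such that
\begin{equation}\label{eq:ofperf}
\sum_{t=0}^{T-1}s_{l(t)}(w(t),z(t))+\eps\left(\norm{(x,u)}_T^2+\norm w_{T-1}^2\right)\le c\left(\norm{x(0)}^2+\norm{(d,v)}_{T-1}^2\right)
\end{equation}
for all closed-loop trajectories and all $T\ge0$.
\end{definition}

Since $c$ is arbitrary, the noises only serve to express internal stability. Superposition as in Lemma~\ref{lem:super} shows that~\eqref{eq:ofperf} holds for every linear controller of this kind with bounded matrices and zero initial state, provided that its closed loop is uniformly exponentially stable and has quadratic performance.

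The letters of an edge $e$ with label $l$ are now the pairs $\kappa=(e,g)$. Here $g$ runs through a $\delta$-net of the unit sphere in the space of pairs $(\xi,\nu)$, where $\xi\in\R^n$ and $\nu$ has the dimension of $y$. The unknowns are symmetric matrices $X_a,Y_a$ and matrices $Z_a$ for $a\in\W_N$, together with matrices $F_{a\kappa},L_{a\kappa}$ and scalars $\tau_{a\kappa}\ge0$. Following the change of variables of~\cite{SGC,Masubuchi}, put
\begin{gather*}
\bX_a=\mat{Y_a&I\\I&X_a},\qquad\bA=\mat{A_lY_a+B_l^uZ_a&A_l\\F_{a\kappa}&X_bA_l+L_{a\kappa}C_l^y},\qquad\bB=\mat{B_l\\X_bB_l+L_{a\kappa}D_l^y},\\
\bC=\mat{C_lY_a+D_l^uZ_a&C_l},\qquad\Xi_l=\mat{I&0&0\\0&C_l^y&D_l^y}.
\end{gather*}
For every transition $(a,\kappa,b)$, we require
\begin{equation}\label{eq:of}
\bX_a\succ0,\qquad\LL_l(\bX_a,\bX_b,\bA,\bB,\bC,D_l)-\tau_{a\kappa}\diag(0,\Xi_l\tp\Gamma_g\Xi_l,0)\succ0 .
\end{equation}

A solution defines a controller with state $(a,\xi)\in\W_N\times\R^n$. It starts from $\xi=0$ and any word which ends at the initial node, and it applies $u=Z_a\xi$. One step later, when $e$ and $y$ are available, it computes $\nu=y-C_l^yY_a\xi$ and picks a letter $\kappa=(e,g)$ with $\Gamma_g[\xi,\nu]\ge0$. It then moves along the transition $(a,\kappa,b)$ to the state $(b,\xi^+)$, where
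\begin{equation}\label{eq:update}
(I-X_bY_b)\xi^+=F_{a\kappa}\xi+L_{a\kappa}\nu-X_b(A_lY_a+B_l^uZ_a)\xi .
\end{equation}
The matrix $I-X_bY_b$ is invertible because $\bX_b\succ0$.

\begin{theorem}\label{thm:of}
For the nominal CSLS~\eqref{eq:ofsys} and supply rates with $R_l\succeq0$, the following statements are equivalent:
\begin{enumerate}[(i)]
\item Some output-feedback controller achieves noise-tolerant quadratic performance in the sense of Definition~\ref{def:of}.
\item The LMIs~\eqref{eq:of} are feasible for some $N$ and some choice of the nets.
\item The LMIs~\eqref{eq:of} are feasible for all sufficiently large $N$ and all choices of the nets.
\end{enumerate}
Given a solution, the controller described above achieves noise-tolerant quadratic performance.
\end{theorem}
\begin{proof}
Let $\zeta=\col(\xi,x-Y_a\xi)$ and $\zeta^+=\col(\xi^+,x^+-Y_b\xi^+)$. Then $\bX_b\zeta^+=\col(x^+,(I-X_bY_b)\xi^++X_bx^+)$. For $d=v=0$, equations~\eqref{eq:ofsys} and~\eqref{eq:update} therefore give
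\[
\bX_b\zeta^+=\bA\zeta+\bB w,\qquad z=\bC\zeta+D_lw,\qquad\col(\xi,\nu)=\Xi_l\col(\zeta,w).
\]
By Lemma~\ref{lem:schur}, the second LMI in~\eqref{eq:of} thus states that
\begin{equation}\label{eq:ofform}
\bX_a[\zeta]-\bX_b[\zeta^+]-s_l(w,z)-\tau_{a\kappa}\Gamma_g[\xi,\nu]
\end{equation}
is positive definite in $(\zeta,w)$ when $d=v=0$.

(ii)$\Rightarrow$(i): For each of the finitely many transitions,~\eqref{eq:ofform} is a quadratic form in $(\zeta,w,d,v)$. By~\eqref{eq:pert}, it is at least $\mu\norm{(\zeta,w)}^2-c'\norm{(d,v)}^2$ for some $\mu,c'>0$. The controller selects $\kappa$ such that $\Gamma_g[\xi,\nu]\ge0$, so along every trajectory
\[
\bX_b[\zeta^+]+s_l(w,z)+\mu\norm{(\zeta,w)}^2\le\bX_a[\zeta]+c'\norm{(d,v)}^2 .
\]
We have $\zeta(0)=\col(0,x(0))$, all $\bX_a$ are positive definite, and $(x,u)$ is linearly bounded in $\zeta$. Summation gives~\eqref{eq:ofperf}.

(i)$\Rightarrow$(iii): We pass to an information state, as in~\cite{JamesBaras}, and apply Lemma~\ref{lem:storage} to its dynamics.

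\emph{Step 1: a filter.} With $c$ and $\eps$ from~\eqref{eq:ofperf}, define
\[
h_l(x,w,x^+;u,y)=c\norm d^2+(c+\eps)\norm v^2-s_l(w,z)-\tfrac\eps2\norm{(x,w)}^2,
\]
where $d$, $v$, and $z$ are expressed through~\eqref{eq:ofsys}. For a path $\pi$ of length $T$, let
\[
J_\pi=c\norm{x(0)}^2+\sum_{t=0}^{T-1}h_{l(t)}(x(t),w(t),x(t+1);u(t),y(t)).
\]
Fix any $y(0),\dots,y(T-1)$, and let $u(0),\dots,u(T)$ be the response of the given controller. Every choice of $x(0),\dots,x(T)$ and $w(0),\dots,w(T-1)$ is then a closed-loop trajectory for suitable $d$ and $v$. Hence~\eqref{eq:ofperf} implies
\begin{equation}\label{eq:J}
J_\pi\ge\tfrac\eps2\left(\norm x_T^2+\norm w_{T-1}^2\right)+\eps\left(\norm u_T^2+\norm v_{T-1}^2\right).
\end{equation}
Let $\Lambda_\pi$ be the matrix of the part of $J_\pi$ which is quadratic in $(x,w)$. It does not depend on $(u,y)$, and it is block tridiagonal with respect to time, with bounded blocks. Together with~\eqref{eq:J}, this gives $\frac\eps2I\preceq\Lambda_\pi\preceq M_1I$ for some $M_1>\eps/2$ independent of $\pi$. All Schur complements of $\Lambda_\pi$ obey the same bounds. Let $\Omega_\pi$ be the one obtained by eliminating all variables except $x(T)$.

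Let $e$ be an edge with label $l$ which continues $\pi$. The part of $\Omega_\pi[x-\hat x]+h_l$ which is quadratic in $(x,w,x^+)$ is a Schur complement of $\Lambda_{\pi e}$. Completing the square therefore gives the identity
\begin{equation}\label{eq:filter}
\min_{x,w}\big(\Omega_\pi[x-\hat x]+h_l(x,w,x^+;u,y)\big)=\Omega_{\pi e}\big[x^+-\hat f_{\pi e}(\hat x,u,y)\big]-\hat s_{\pi e}(\hat x,u,y)
\end{equation}
for all $\hat x,u,y,x^+$, with bounded linear maps $\hat f_{\pi e}$ and bounded quadratic forms $\hat s_{\pi e}$. These define a generalized CSLS, which we call the filter. Its nodes are the finite paths, its initial nodes are the empty paths, and its edges lead from $\pi$ to $\pi e$. Its state is $\hat x$, and $y$ plays the role of the performance input.

\emph{Step 2: the filter is exponentially stable.} Along a path $\pi$ of length $T$, run the filter from $\hat x(k)=p$ with $u=y=0$ and without noise. Let $\pi'$ be the prefix of $\pi$ of length $k$. Iterating~\eqref{eq:filter} shows that $\hat x(T)$ is the component $x(T)$ of the minimizer of
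\[
\Omega_{\pi'}[x(k)-p]+\sum_{t=k}^{T-1}h_{l(t)}(x(t),w(t),x(t+1);0,0).
\]
The quadratic part $\Lambda$ of this function is block tridiagonal and is a Schur complement of $\Lambda_\pi$. The minimizer is $\Lambda\inv\col(\Omega_{\pi'}p,0,\dots,0)$. We use the classical decay argument for inverses of band matrices~\cite{Demko}. In the series $\Lambda\inv=M_1\inv\sum_{j\ge0}(I-\Lambda/M_1)^j$, the terms with $j<T-k$ do not connect the times $k$ and $T$. With $\rho=1-\eps/(2M_1)$, it follows that
\begin{equation}\label{eq:decay}
\norm{\hat x(T)}\le(1-\rho)\inv\rho^{T-k}\norm p .
\end{equation}

\emph{Step 3: the given controller is noise tolerant for the filter.} Feed the controller with the edges and with $y$. Split the filter state as $\hat x=\hat x^\circ+\tilde x$, where $\hat x^\circ$ is the noise-free response to $(u,y)$ from the zero state. Then~\eqref{eq:decay} gives~\eqref{eq:split2} with $\tilde u=0$. Iterating~\eqref{eq:filter} from the empty path, for which $\Omega=cI$, yields
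\[
-\sum_{t=0}^{T-1}\hat s(\hat x^\circ(t),u(t),y(t))=\min_{x,w}J_\pi\ge\eps_1\left(\norm u_T^2+\norm y_{T-1}^2\right)
\]
for a constant $\eps_1>0$, where the path index of $\hat s$ is suppressed. The inequality follows from~\eqref{eq:J} and $y=C_l^yx+D_l^yw+v$. By~\eqref{eq:decay} and Young's inequality, $\norm{\hat x^\circ}_T^2$ is at most a constant times $\norm{(u,y)}_{T-1}^2$. This proves~\eqref{eq:split1}. Lemmas~\ref{lem:super} and~\ref{lem:storage} now provide sets $\mathcal A_\pi$ for the filter.

\emph{Step 4: the LMIs.} We assign to each word $a$, with underlying path $\pi$, a pair $(\hat X_a,K_a)\in\mathcal A_\pi$, and put
\[
X_a=\Omega_\pi,\qquad Y_a=X_a\inv+\hat X_a\inv,\qquad Z_a=K_a\hat X_a\inv .
\]
We use the variables $\xi=\hat X_a\hat x$ and $\nu=y-C_l^yY_a\xi$. The change from $(\hat x,y)$ to $(\xi,\nu)$ and its inverse are bounded. For empty words, the pair is arbitrary. For $\kappa=(e,g)$, the pair of $a\kappa$ is a successor which satisfies~\eqref{eq:succ} at the point $(\hat x,y)$ corresponding to $(\xi,\nu)=g$.

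Since $x-\hat x=(x-Y_a\xi)+X_a\inv\xi$, expanding the square gives
\begin{equation}\label{eq:sum}
\bX_a[\zeta]=X_a[x-\hat x]+\hat X_a[\hat x].
\end{equation}
In particular, $\bX_a$ is bounded and uniformly positive definite. Let $u=K_a\hat x=Z_a\xi$ and $\hat x^+=\hat f_{\pi e}(\hat x,u,y)$. Lemma~\ref{lem:finsler} and~\eqref{eq:cone} give constants $\tau,\mu>0$ such that, for all small $\delta$ and all $(\xi,\nu)$,
\[
\hat X_a[\hat x]-\hat X_{a\kappa}[\hat x^+]-\hat s_{\pi e}(\hat x,u,y)-\tau\Gamma_g[\xi,\nu]\ge\mu\norm{(\xi,\nu)}^2 .
\]
If $x^+$ and $y$ are generated by~\eqref{eq:ofsys} with $d=v=0$, then~\eqref{eq:filter} gives
\[
X_a[x-\hat x]-X_{a\kappa}[x^+-\hat x^+]+\hat s_{\pi e}(\hat x,u,y)-s_l(w,z)\ge\tfrac\eps2\norm{(x,w)}^2 .
\]
Add these inequalities and use~\eqref{eq:sum} for both $a$ and $a\kappa$. It follows that~\eqref{eq:ofform} is uniformly positive definite in $(\zeta,w)$, with $a\kappa$ in place of $b$, with $\tau_{a\kappa}=\tau$, and with $\xi^+=\hat X_{a\kappa}\hat x^+$.

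This $\xi^+$ is a bounded linear function of $(\xi,\nu)$. It therefore satisfies~\eqref{eq:update} for suitable bounded matrices $F_{a\kappa}$ and $L_{a\kappa}$. By Lemma~\ref{lem:schur}, the LMIs~\eqref{eq:of} hold uniformly with $a\kappa$ in place of $b$. Lemma~\ref{lem:avg}, with $\theta_a=(X_a,Y_a,Z_a)$ and $\omega_{a\kappa}=(F_{a\kappa},L_{a\kappa},\tau)$, proves (iii). The implication (iii)$\Rightarrow$(ii) is trivial.
\end{proof}

Thus $n$ continuous controller states and a finite automaton achieve every specification which any controller of Definition~\ref{def:of} achieves.

\section{APPLICATION TO WEAKLY HARD REAL-TIME CONTROL SYSTEMS}\label{sec:whrt}
Consider a plant as in Definition~\ref{def:sys} with a single label and a supply rate with $R\succeq0$. Its control packets can be lost, in which case the actuator applies zero. A loss sequence is admissible if it starts with a success and obeys a given WHRT constraint, which allows at most $m-1$ consecutive losses.

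We use the reformulation of~\cite{Linsenmayer} and~\cite[Section~5]{LSA}. The label $l\le m$ stands for one success followed by $l-1$ losses, and one step of the CSLS comprises these $l$ steps of the plant. The values of $w$ and $z$ are stacked, the supply rates are added, and the $l$ values of the uncertainty are arranged block diagonally. The resulting matrix $I-H_l^\Delta\Delta$ is block triangular with invertible diagonal blocks, so we obtain an uncertain CSLS. We assume that all paths of the graph describe admissible sequences, that the paths from one designated node describe all of them, and that the edges leaving any node have distinct labels.

\begin{corollary}
Under these assumptions, consider all controllers which compute each packet from the present and past plant states and the past losses. One of them achieves (P1) and (P2) for all admissible loss sequences and all uncertainty sequences, with $u$ the applied input, if and only if the LMIs~\eqref{eq:sf} for the CSLS are feasible for some $N$.
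\end{corollary}
\begin{proof}
The total supply and the energy of $w$ are the same for the plant and the CSLS. A step of the CSLS lasts between $1$ and $m$ plant steps, and the plant states within it are bounded linear functions of its $(x,u,w)$. Hence (P1) and (P2) hold for the plant if and only if they hold for the CSLS, with different constants.

A controller for the plant, evaluated at the successful instants, is a causal controller for the CSLS. Theorem~\ref{thm:sf} therefore gives necessity. For sufficiency, start at the designated node. At each time, the past losses determine the node which is reached if the present attempt succeeds. Sending the value~\eqref{eq:ctrl} for this node implements the controller of Theorem~\ref{thm:sf}.
\end{proof}

\section{EXAMPLE}\label{sec:ex}
We finally show that the cones cannot be replaced by any amount of memory of the labels. Let $0<\vartheta\le\frac12$, and consider the nominal CSLS with one node, four labels, and scalar signals $u,w,z$. Its state is $(x_1,x_2)$, with $x_2^+=w$ for every label and
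\begin{equation}\label{eq:ex}
\begin{array}{c|cccc}
l&1&2&3&4\\\hline
x_1^+&x_1-u+x_2&\quad x_1-u-x_2&\quad(1-\vartheta^2)x_1+\vartheta u&\quad0\\
z&0&0&0&\quad x_1
\end{array}
\end{equation}
We call a causal controller \emph{linear} if, for $x(0)=0$, the input $u(t)$ is linear in $w(0),\dots,w(t-1)$. Its coefficients may depend arbitrarily on $t$ and on all past labels.

\begin{theorem}\label{thm:gap}
For the CSLS~\eqref{eq:ex} with $0<\vartheta\le\frac12$, the following statements hold:
\begin{enumerate}[(i)]
\item The controller $u=\sgn(x_1)|x_2|+\vartheta x_1/4$, with $\sgn(0)=1$, achieves quadratic performance for $s_l=z^2-9w^2$. Hence the LMIs~\eqref{eq:sf} certify the $\ell^2$-gain $3$ for all large $N$.
\item Under every linear causal controller, the $\ell^2$-gain exceeds $1/\sqrt{8\vartheta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $x_1\ge0$; the case $x_1<0$ is symmetric. For labels $1$ and $2$, the value $x_1^+$ is either $(1-\vartheta/4)x_1$ or $(1-\vartheta/4)x_1-2|x_2|$. Thus $(x_1^+)^2\le(1-\vartheta/4)x_1^2+4x_2^2$. For label $3$, we have $x_1^+=(1-k)x_1+\vartheta|x_2|$ with $k=3\vartheta^2/4$. Convexity of the square gives $(x_1^+)^2\le(1-k)x_1^2+\vartheta^2x_2^2/k$. In all three cases,
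\[
(x_1^+)^2\le(1-\vartheta^2/2)x_1^2+4x_2^2 .
\]
Let $V=\frac32x_1^2+8x_2^2$. The last inequality, and direct substitution for label $4$, give
\[
V(x^+)+z^2-9w^2\le V(x)-\tfrac34\vartheta^2x_1^2-2x_2^2-w^2
\]
for all labels. This is an inequality of the form~\eqref{eq:diss}, so (P1) and (P2) hold. Theorem~\ref{thm:sf} gives the claim about the LMIs.

(ii) Let $x(0)=0$. Once the labels before time $t$ are fixed, $x_1(t)$, $x_2(t)$, and $u(t)$ are linear forms in $w$. Denote their coefficient vectors in $\ell^2$ by $p$, $q$, and $r$. For $t\ge1$, we have $\norm q=1$. The vector $r$ does not depend on the label at time $t$, so we may choose that label in view of $r$.

Suppose that $t\geq1$ and $\norm p^2\le1/(8\vartheta)$. If $\langle p,r\rangle\le\frac14$, then by the parallelogram law one of the labels $1$ and $2$ gives
\[
\norm{p^+}^2\ge\norm{p-r}^2+1\ge\norm p^2+\tfrac12 .
\]
If $\langle p,r\rangle>\frac14$, then label $3$ gives
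\[
\norm{p^+}^2\ge(1-2\vartheta^2)\norm p^2+\tfrac12\vartheta(1-\vartheta^2)\ge\norm p^2-\tfrac14\vartheta+\tfrac38\vartheta=\norm p^2+\tfrac18\vartheta .
\]
Hence there is a label sequence along which $\norm p^2>1/(8\vartheta)$ at some finite time $T$. Choose label $4$ at time $T$. For this label sequence, the input $w=p/\norm p$ has unit energy and produces $z(T)=\norm p>1/\sqrt{8\vartheta}$.
\end{proof}

Consider any graph in which each node has an outgoing edge for each of the four labels. Examples are the graphs which store a window of past labels and the feedback trees of~\cite{AlvesLima}. A solution of the LMIs of~\cite[Theorem~5]{LSA} on such a graph yields a linear causal controller with the same bound: follow the edges and apply the gain of the current node. By Theorem~\ref{thm:gap}, none of these LMIs can certify a gain below $1/\sqrt{8\vartheta}$. For $\vartheta=10^{-6}$, they cannot certify the gain $353$, whereas~\eqref{eq:sf} certifies the gain $3$ at a sufficiently high level. The gap concerns performance only, since the linear controller $u=\vartheta x_1/4$ stabilizes~\eqref{eq:ex}.

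\section{CONCLUSION}
We extended the sufficient conditions of~\cite{LSA} to LMI hierarchies which are exact among all causal controllers that do not know the current label, for supply rates convex in the output. For state feedback, this covers rational dependence on compact, arbitrarily time-varying uncertainties. For output feedback, it covers nominal systems and strictly causal, noise-tolerant controllers with access to past edges. The improvement over linear controllers with memory can be arbitrarily large in dimension two.

Several questions remain. For constant or rate-bounded uncertainties, we have shown only sufficiency. We have not treated exact robust output feedback, or output feedback without any knowledge of the labels. Finally, the proofs of sufficiency apply to any finite refined graph which has a successor for every admissible letter. It would be useful to construct small graphs of this kind adaptively, since the full sets $\W_N$ are very large.

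\end{document}
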